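# Detection Suffices: Learning Memory for Every POMDP from Value Discrepancies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A gap between a bootstrapped value and a Monte Carlo value shows that an agent's memory is inadequate. We prove that such a gap also shows how to repair it. Our learner maintains a recurrent memory for an arbitrary POMDP with at most $d$ hidden states. Whenever it is shown a policy and a return on which the two values differ by more than $\varepsilon$, it repairs the memory in polynomial time, using ordinary episodes. However these examples are chosen, only $\tilde O(d)$ repairs can occur. We assume nothing about observability, mixing or condition numbers. We then remove the need for outside examples. Given a planner and the ability to start two episodes from the same unobserved state, the agent learns from polynomially many episodes to compete with every history-dependent policy whose hidden states the restart distribution covers. With one episode per restart, this can take exponentially many episodes.

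## 1 Introduction

Most reinforcement learning algorithms treat the current observation as a state. When the environment is a partially observable Markov decision process (POMDP), the agent must instead build a state from its history, without being told what the hidden states are.

The $\lambda$-discrepancy (Allen et al., 2024) suggests a way to do so. Bootstrapped value estimates rely on the agent's state being Markov, and Monte Carlo estimates do not. One can therefore look for a disagreement between them and change the memory until it disappears. The theory behind this proposal concerns detection. It does not say whether a detected discrepancy can be removed efficiently, whether the process ends as the policy keeps changing, or whether the resulting memory supports good decisions.

There are reasons for doubt. A POMDP has exponentially many histories, and the agent cannot reproduce a history on demand. Small errors in a recurrent model can also grow exponentially with time. Existing polynomial guarantees avoid these difficulties by assuming informative observations, access to hidden states, or an oracle that conditions on chosen histories.

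We show that the approach works in every POMDP, for a suitable class of memory functions. We make the following contributions:

1. We prove that **detecting value discrepancies suffices to resolve partial observability** (Theorem 1). Each repair takes polynomial time and uses only ordinary episodes. The total number of repairs, over all policies and rewards, is nearly linear in the number of hidden states.
2. We give a **polynomial sample bound for near-optimal control with no observability assumption** (Theorem 2). It uses pairs of episodes that share a hidden start state, and a planner for the learned model.
3. We show that this control guarantee fails if either the pairing or the coverage of hidden states is dropped (Proposition 1).

The memory fits a whole trajectory at once, by minimizing a weighted sum of squared Bellman errors. The main idea is that the residuals of this fit can be run as experiments in the real environment. Whenever the memory misvalues a policy, one of these experiments yields something new.

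## 2 Background

A POMDP has a state space $S$, finite action and observation sets $A$ and $\Omega$, and a start distribution $p_0$. Taking action $a$ in state $s$ produces a random observation $\omega'$ and next state $s'$. Rewards are part of the observation. For a *step* $x=(a,\omega)\in X:=A\times\Omega$ and a bounded function $v$ on $S$, define the backup

$$(M_xv)(s)=\mathbb E\big[\mathbf 1\{\omega'=\omega\}\,v(s')\mid s,a\big].$$

A history is a word $w=x_1\cdots x_t$ with $x_j=(a_j,\omega_j)$. We write $w_{<j}$ and $w_{>j}$ for its parts before and after position $j$, and set

$$M_w=M_{x_1}\cdots M_{x_t},\qquad b_w=M_w1,\qquad F_w(v)=\int M_wv\,dp_0,\qquad P(w)=F_w(1).$$

A policy $\pi$ assigns an action distribution to every word. With $\pi(w)=\prod_j\pi(a_j\mid w_{<j})$, the probability of history $w$ is $\pi(w)P(w)$. More generally,

$$\pi(w)F_w(v)=\mathbb E_\pi\big[\mathbf 1\{\text{the first $t$ steps are }w\}\,v(s_t)\big]. \tag{1}$$

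Let $\mathcal V$ be the span of all the functions $b_w$. It is closed under every $M_x$. Our only structural assumption is that $\dim\mathcal V\le d$. This holds with $d=|S|$ for every finite POMDP. It also holds for every predictive state representation of rank $d$ (Littman et al., 2001), by taking histories as states.

We fix a horizon $H$ and assume that episodes can be run for $2H$ steps. If the environment stops after $H$ steps, put the time into the state and add an absorbing state. Then $d\le |S|H+1$.

A *task* is a pair $(\pi,R)$ of a policy and a return $R:X^H\to[0,1]$, such as a rescaled discounted sum of rewards. Both are given as subroutines. The subroutine for $R$ may output any random number in $[0,1]$ with mean $R(w)$. Running times count these calls and arithmetic operations, including square roots, at unit cost.

## 3 A Value Discrepancy for Memory Functions

### 3.1 Two Values of a Task

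A *memory model* consists of an initial memory state, a recurrent update $z'=\mu(z,x)$, and one-step predictions $q(\omega\mid z,a)$. These define an MDP on memory states. Write $\hat P(w)$ for the product of the model's predictions along $w$. A task then has two values:

$$V^0(\pi,R)=\sum_{w\in X^H}\pi(w)\hat P(w)R(w),\qquad V^1(\pi,R)=\sum_{w\in X^H}\pi(w)P(w)R(w).$$

The first results from one-step Bellman backups that treat the memory as Markov. The second is the Monte Carlo value. Both can be estimated by rollouts.

**Definition 1** *The value discrepancy of a memory model on a task is $|V^1(\pi,R)-V^0(\pi,R)|$.*

This is a model-based counterpart of the $\lambda$-discrepancy for $\lambda\in\{0,1\}$. The bootstrapped side uses the memory's own predictions in place of a tabular TD fixed point.

Other values of $\lambda$ need no separate treatment. A $\lambda$-return formed from the model's values is itself an admissible return, and its mean in the model is $V^0(\pi,R)$. So if the true means of two $\lambda$-returns differ by more than $2\varepsilon$, one of them has discrepancy above $\varepsilon$.

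If no policy has discrepancy above $\varepsilon$ for $R$, then a policy that is optimal in the model is $2\varepsilon$-optimal among all history-dependent policies. For additive returns, it can be taken to depend only on the memory state and the time.

### 3.2 Few Discrepancies Suffice

**Theorem 1** *Given $d$, $H$ and $\varepsilon,\beta\in(0,1)$, there are an integer*

$$N=O\big(d\log(2dH|X|/\varepsilon)\big)$$

*and a learner with the following properties in every POMDP with $\dim\mathcal V\le d$.*

1. *The learner maintains a memory model whose state consists of $O(N^2)$ numbers. Its update and predictions take polynomial time.*
2. *When handed a task with discrepancy above $\varepsilon$, the learner replaces its model. This takes $\mathrm{poly}(d,H,|X|,1/\varepsilon,\log(1/\beta))$ time and ordinary episodes.*
3. *With probability at least $1-\beta$, it can be handed such a task fewer than $2N$ times in total, even if an adversary who sees the model chooses the tasks.*

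*Proof sketch:* The learner keeps a list of experiments about the future and a list of experiments about the past. From these it builds a memory that reports its own uncertainty. If the uncertainty is often large under $\pi$, least-squares duality produces a new experiment about the future. If it is usually small and the value is still wrong, a telescoping identity produces a new experiment about the past. Each addition doubles a determinant, and the dimension bound limits how often this can happen. The full proof is in Section 4 and Appendices A–E.

### 3.3 Who Finds the Discrepancies?

Theorem 1 accepts tasks from any source, such as a policy optimizer, a collection of auxiliary rewards or a learned discriminator. It does not claim that a remaining discrepancy is easy to find. We now give a setting in which the agent finds the relevant ones itself.

A *twin reset* draws a hidden state from an unknown distribution $\nu$. It then lets the agent run two conditionally independent episodes from that state, which is never revealed. A simulator with opaque save states provides this. The states could be saved from random play or from demonstrations.

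A policy $\pi$ is *$C$-covered* if

$$\mathbb E_\pi|v(s_t)|\le C\Big(\int v^2\,d\nu\Big)^{1/2}\qquad\text{for all }v\in\mathcal V\text{ and }0\le t<H.$$

This holds whenever the law of each $s_t$ has density at most $C^2$ with respect to $\nu$. In particular, if $\nu$ is uniform on a finite $S$, every policy is $\sqrt{|S|}$-covered. The condition concerns hidden states only, and asks nothing of histories or beliefs.

A *planner* for a policy class $\Pi$ takes a memory model and a return, and outputs a policy in $\Pi$ maximizing $V^0$. It uses no episodes. The class may contain all history-dependent policies.

**Theorem 2** *Given a return $R$, a number $C\ge1$, twin resets and a planner for $\Pi$, a learner can output a policy $\hat\pi$ such that, with probability at least $1-\beta$,*

$$V^1(\hat\pi,R)\ge V^1(\pi,R)-\varepsilon\qquad\text{for every $C$-covered }\pi\in\Pi.$$

*It makes $O(d\log(2dH|X|C/\varepsilon))$ planner calls. Its episodes, twin resets and remaining running time are $\mathrm{poly}(d,H,|X|,C,1/\varepsilon,\log(1/\beta))$.*

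*Proof sketch:* Plan with the maximum return assigned to trajectories on which the memory is uncertain. Twin resets make this optimistic for every covered policy. Then refine the memory on the planned policy, and stop when nothing changes. See Appendix E.

The planner cannot be expected to be efficient in general, since planning in a known POMDP is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). The two assumptions on resets are needed even with unlimited computation.

**Proposition 1** *There is a family of two-action POMDPs with $2H+2$ states and optimal value $1$, in which every policy is $\sqrt{2H}$-covered by a known $\nu$, with the following property. For any learner that runs $n$ unpaired episodes from $p_0$ or $\nu$, there is a member on which it outputs a policy of value at least $3/4$ with probability at most $(n+2)2^{-H}$. The same bound holds if episodes from $p_0$ may be paired.*

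*Proof:* See Appendix F.

Thus no measure estimated from polynomially many unpaired episodes, including the $\lambda$-discrepancy, can give the guarantee of Theorem 2.

## 4 Memory Learning with the Value Discrepancy

One construction serves both theorems. For Theorem 1, take $\nu$ to be the zero measure and $C=1$. Set

$$\kappa=\max\{C,3\},\quad D=2NH^2|X|,\quad \eta=\frac{\varepsilon}{8H|\Omega|},\quad \theta=\frac{\varepsilon}{32\kappa|\Omega|D},\quad \delta=\frac{\varepsilon\theta}{60D},$$

where $N\ge2$ is the least integer satisfying

$$2^{N-1}>\big(1+4N^2|X|/\delta^2\big)^d. \tag{2}$$

Since $1/\delta$ is polynomial in $N,H,|X|,C$ and $1/\varepsilon$, we have $N=O(d\log(2dH|X|C/\varepsilon))$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the standard basis vectors.

### 4.1 Questions and Probes

An *experiment* is a randomized procedure that interacts with the environment for a bounded number of steps and outputs a number in $[-1,1]$. We use experiments in two ways.

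- A *question* is an experiment run from the current state. Its value $v(s)$ is its expected output from state $s$. This is a general value function (Sutton et al., 2011), with $v\in\mathcal V$ and $\|v\|_\infty\le1$.
- A *probe* is an experiment run from $p_0$. It defines the linear functional $\ell(v)=\mathbb E[\text{output}\cdot v(\text{final state})]$, with $|\ell(v)|\le\|v\|_\infty$.

For $x=(a,\omega)$, the *$x$-extension* of a question takes action $a$, asks the question if it sees $\omega$, and otherwise outputs $0$. Its value is $M_xv$.

The learner stores questions with values $v_1=1,v_2,\dots,v_m$ and probes $\ell_1,\dots,\ell_k$. Initially $m=1$ and $k=0$. Lemma 4 will show that $m,k<N$ throughout. Define two positive semidefinite forms on $\mathcal V$,

$$\langle v,v'\rangle=\sum_{i=1}^k\ell_i(v)\ell_i(v')+\int vv'\,d\nu,\qquad
\langle v,v'\rangle_+=\langle v,v'\rangle+\sum_{x\in X}\langle M_xv,M_xv'\rangle,$$

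with seminorms $\|\cdot\|$ and $\|\cdot\|_+$.

Both forms can be estimated on question values. To estimate $\ell(v)$, run the probe and then the question in one episode, and multiply their outputs. To estimate $\int vv'\,d\nu$, ask the two questions in the two episodes of a twin reset and multiply. An estimated Gram matrix is *accurate* if it is symmetric and within $\delta^2$ of the truth in spectral norm. The lemmas below assume that all estimates have their stated accuracy.

### 4.2 The Memory Function

For $c\in\mathbb R^m$, write $\Psi c=\sum_ic_iv_i$. The Bellman error of representing the backup of $\Psi c'$ by $\Psi c$ is

$$E_x(c,c')=M_x\Psi c'-\Psi c .$$

Take an accurate estimate $\hat\Gamma_x$ of the matrix of the quadratic form $\|E_x(\cdot)\|^2$ on $\mathbb R^{2m}$. Factor $\hat\Gamma_x+2\delta^2I=B_x^\top B_x$ with $B_x$ square. For all $z\in\mathbb R^{2m}$,

$$\|E_xz\|^2+\delta^2|z|^2\le|B_xz|^2\le\|E_xz\|^2+3\delta^2|z|^2. \tag{3}$$

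Also estimate the vector $(F_\emptyset(v_i))_{i\le m}$ by a vector $g$, with Euclidean error at most $\delta$.

We define $\hat P$ by induction on length, starting from $\hat P(\emptyset)=1$. For $w=x_1\cdots x_t$, solve

$$\min_{c_0,\dots,c_{t-1}\in\mathbb R^m}\ \sum_{j=1}^t\hat P(w_{<j})^2\,\big|B_{x_j}(c_{j-1},c_j)\big|^2,\qquad c_t=e_1. \tag{4}$$

Here $\Psi c_j$ stands in for $b_{w_{>j}}$. By (3), the minimizer is unique and the minimum is positive. Write the minimum as $(\hat P(w_{<t})U(w))^2$, and call $U(w)>0$ the *uncertainty*. At the minimizer, define a raw probability estimate and normalized residuals:

$$\tilde P(w)=g^\top c_0,\qquad y_j(w)=\frac{\hat P(w_{<j})\,B_{x_j}(c_{j-1},c_j)}{\hat P(w_{<t})\,U(w)}\in\mathbb R^{2m}. \tag{5}$$

Thus $\sum_j|y_j(w)|^2=1$. Finally, for $w=u(a,\omega)$, let

$$q(\omega\mid u,a)\ \propto\ \max\{\tilde P(w),\,\eta\hat P(u)\},\qquad \hat P(w)=\hat P(u)\,q(\omega\mid u,a), \tag{6}$$

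where $q$ is normalized over $\omega$. All these probabilities are positive.

**Lemma 1** *The predictions $q$ and uncertainties $U$ are computed by a recurrent memory function with $m+m^2$ real coordinates, in polynomial time per step.*

*Proof:* See Appendix A. The update is a Kalman-type recursion.

A pair $(u,a)$ is *flagged* if $U(u(a,\omega))>\theta$ for some $\omega$. A trajectory $w\in X^H$ is flagged if some pair $(w_{<t},a_t)$ is. Let $R^+$ equal $1$ on flagged trajectories and $R$ elsewhere.

### 4.3 Turning Residuals into Experiments

Fix a task $(\pi,R)$. An *index* is a tuple $\iota=(t,j,x,i)$ with $1\le j\le t\le H$, $x\in X$ and $1\le i\le2m$. There are at most $D$ indices. Each gives a question and a probe.

**An imagined past with a real future.** The question for $\iota$, with $x=(a,\omega)$, proceeds as follows.

1. Sample a history $u$ of length $j-1$ from the model under $\pi$, and sample an action from $\pi(\cdot\mid u)$. If this action is not $a$, output $0$.
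2. Otherwise act for $t-j$ real steps as $\pi$ would after the history $ux$, obtaining $u'$.
3. Output $y_{j,i}(uxu')$, the $i$th coordinate of $y_j(uxu')$.

Call its value $v_\iota$. The *candidate questions* are these questions and their $x$-extensions. The *novelty* of a value $v$ is

$$\operatorname{nov}(v)=\min_c\ \big(|c|^2+\delta^{-2}\|v-\Psi c\|_+^2\big).$$

**Lemma 2** *If every candidate question has novelty at most $5$, then a trajectory drawn from the model under $\pi$ is flagged with probability at most $\varepsilon/4$.*

*Proof:* See Appendix B.

**A real past with an imagined future.** Let $Y(u)$ and $Y(u,a)$ be the model's expectations of $R^+$ under $\pi$, starting from history $u$ and from $(u,a)$ respectively. For $w=u(a,\omega)$, define

$$\tau(w)=Y(w)-Y(u,a),\qquad \sigma(w)=\tau(w)+\mathbf 1\{\tilde P(w)<0\}.$$

Here $\tau$ is a temporal difference error. The probe for $\iota$ proceeds as follows.

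1. Run $\pi$ for $j-1$ real steps.
2. Continue this history inside the model, under $\pi$, to a word $w$ of length $t$, but draw the last observation uniformly from $\Omega$.
3. If $x_j\ne x$ or $(w_{<t},a_t)$ is flagged, output $0$. Otherwise output $\sigma(w)U(w)y_{j,i}(w)/(2\theta)$.

To implement step 3, replace $\tau(w)$ by the difference of two sampled model returns. This is unbiased and keeps the output in $[-1,1]$. Call the resulting functional $\ell_\iota$. We test it on the normalized Bellman error

$$\xi_\iota=\xi_{x,i}:=E_xB_x^{-1}e_i\in\mathcal V .$$

By (3), $|B_x^{-1}e_i|\le1/\delta$, and

$$\|\xi_\iota\|\le1,\qquad \|\xi_\iota\|_\infty\le\sqrt{2N}/\delta. \tag{7}$$

**Lemma 3** *If $|\ell_\iota(\xi_\iota)|\le\kappa$ for every index, then $V^1(\pi,R)\le V^0(\pi,R^+)+\varepsilon/4$.*

*Proof:* See Appendix C.

Algorithm 1 checks the hypotheses of both lemmas and stores an experiment that violates one.

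---

**Algorithm 1** Memory Refinement

**Input:** a task $(\pi,R)$, the stored questions and probes, and the current model.

*// Look for a new question.*

1. For each candidate question, with value $v$, form an accurate estimate $\hat G$ of the $\langle\cdot,\cdot\rangle_+$ Gram matrix of $(v,v_1,\dots,v_m)$. Compute $\zeta(v)=\min\{z^\top(\hat G+2\delta^2I)z:\ z_1=1\}$.
2. If some $\zeta(v)>6\delta^2$, store one such question, rebuild the model, and **return** *changed*.

*// Look for a new probe.*

3. For both tasks $(\pi,R)$ and $(\pi,1-R)$, estimate every $\ell_\iota(\xi_\iota)$ to within $1/2$.
4. If some estimate exceeds $5/2$ in absolute value, store one such probe, rebuild the model, and **return** *changed*.
5. **Return** *unchanged*.

---

Accuracy of $\hat G$ gives

$$\delta^2(1+\operatorname{nov}(v))\le\zeta(v)\le3\delta^2(1+\operatorname{nov}(v)). \tag{8}$$

So a newly stored question has novelty above $1$. If no question is stored, all candidates have novelty at most $5$.

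**Lemma 4** *Over any sequence of calls to Algorithm 1, both lists remain shorter than $N$.*

*Proof:* See Appendix D.

This is the only lemma that uses the bound on $\dim\mathcal V$. The guarantee obtained when Algorithm 1 returns *unchanged* holds however many hidden states there are.

## 5 Related Work

Allen et al. (2024) introduced the $\lambda$-discrepancy. They proved that it vanishes for all policies or almost none, and learned memory by minimizing it. Koepernik et al. (2025) extended the measure to general value functions. Those guarantees concern detection. Our memory stores predictions of tests, as predictive state representations do (Littman et al., 2001). Algorithm 1 addresses the accompanying problem of discovering the tests.

The protocol of Theorem 1 comes from automata learning. Angluin (1987) learns deterministic automata from membership queries and counterexamples. Beimel et al. (2000) treat weighted automata given exact function values. In a POMDP those values are typically exponentially small probabilities, which episodes cannot supply. Kakade et al. (2023) and Liu and Moitra (2025) learn uncontrolled low-rank processes with an oracle that conditions on chosen histories. Liu and Moitra prevent error growth by solving convex programs during generation. Closest in technique are Golowich et al. (2025), who learn models of low logit rank from logit queries by combining linear programs along sequences with an elliptical potential argument. We build on these ideas. What is new here is the conversion of least-squares residuals into bounded experiments on both the past and the future. This removes the conditioning oracle and accommodates adaptive policies. It is consistent with the noisy-parity hardness of learning hidden Markov models (Mossel and Roch, 2005), where finding a discrepancy is itself hard.

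Learning to control a general POMDP takes exponentially many episodes (Krishnamurthy et al., 2016). Positive results assume revealing observations (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022), states disclosed in hindsight (Lee et al., 2023), or repeated observations of states with distinct emission distributions (Guo et al., 2024). Theorem 2 allows most states to emit nothing at all. Covering restart distributions go back to Kakade and Langford (2002) and Bagnell et al. (2003). Krishnamurthy et al. (2025) combine them with local simulation in block MDPs. Twin resets are a multi-step form of double sampling (Baird, 1995). Our optimism follows R-max (Brafman and Tennenholtz, 2002), and our counting argument is of the kind used for eluder dimension and Bellman rank (Russo and Van Roy, 2013; Jiang et al., 2017).

## 6 Conclusion

Disagreements between bootstrapped and Monte Carlo values are enough to learn memory in every POMDP. Each one can be processed in polynomial time, and only $\tilde O(d)$ of them can occur. With twin resets and a planner, the agent can generate the ones it needs to compete with every covered policy. Our polynomials have large degree, and we have not tested the method empirically. The guarantees apply to the memory function of Section 4, and do not cover gradient descent on the original $\lambda$-discrepancy.

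## A Proof of Lemma 1 (Recurrence)

For a word $u$, consider problem (4) with its last vector fixed at an arbitrary $c$ in place of $e_1$. The minimum is a positive semidefinite quadratic form in $c$, and the minimizing $c_0$ is linear in $c$. Write the minimum as $\hat P(u)^2c^\top Zc$, and write $g^\top c_0=\hat P(u)h^\top c$. The memory state after $u$ is $(h,Z)$. For the empty word it is $(g,0)$.

Split $B_x^\top B_x$ into $m\times m$ blocks $G^{00},G^{01},G^{10},G^{11}$. Appending $x$, with new last vector $c'$, amounts to minimizing $c^\top Zc+|B_x(c,c')|^2$ over $c$. The minimizer is $Kc'$ and the minimum is $c'^\top Z'c'$, where

$$K=-(Z+G^{00})^{-1}G^{01},\qquad Z'=G^{11}+G^{10}K .$$

The inverse exists because $G^{00}\succeq\delta^2I$. With $h'=K^\top h$, setting $c'=e_1$ gives

$$\tilde P(ux)/\hat P(u)=h'_1,\qquad U(ux)^2=Z'_{11}.$$

Computing these for every $\omega$ determines $q=q(\omega\mid u,a)$ through (6). The next memory state is $(h'/q,\ Z'/q^2)$. ∎

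## B Proof of Lemma 2 (Uncertainty Yields a Question)

**A linear encoding of values.** Let $L_0v$ be the minimizing vector in the definition of $\operatorname{nov}(v)$. It is unique and linear in $v$. Since $1=\Psi e_1$, we have $\operatorname{nov}(1)\le1$. Define the linear map

$$Lv=L_0v+F_\emptyset(v)\,(e_1-L_01),$$

so that $L1=e_1$. If $\|v\|_\infty\le1$ and $\operatorname{nov}(v)\le5$, then

$$|Lv|\le\sqrt5+2\le5,\qquad \|v-\Psi Lv\|_+\le(\sqrt5+1)\delta\le4\delta. \tag{9}$$

Define another linear map by $T_xv=B_x(LM_xv,\,Lv)$. For $\iota=(t,j,x,i)$, both $v_\iota$ and $M_xv_\iota$ satisfy (9). Moreover,

$$E_x(LM_xv_\iota,\,Lv_\iota)=(M_xv_\iota-\Psi LM_xv_\iota)-M_x(v_\iota-\Psi Lv_\iota).$$

Since $\|f\|\le\|f\|_+$ and $\|M_xf\|\le\|f\|_+$ for every $f$, the right side has $\|\cdot\|$ at most $8\delta$. By (3),

$$|T_xv_\iota|^2\le64\delta^2+3\cdot50\,\delta^2\le(15\delta)^2. \tag{10}$$

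**Duality along one word.** Fix $w\in X^t$. The vectors $\big(\hat P(w_{<j})B_{x_j}(c_{j-1},c_j)\big)_{j\le t}$ with $c_t=e_1$ form an affine subspace. Its point of least norm is $\hat P(w_{<t})U(w)\,y(w)$. Every point of the subspace therefore has inner product $\hat P(w_{<t})U(w)$ with the unit vector $y(w)$.

Apply this to $c_j=Lb_{w_{>j}}$, which is feasible because $L1=e_1$. We obtain

$$\hat P(w_{<t})U(w)=\sum_{j=1}^t\hat P(w_{<j})\;y_j(w)^\top\,T_{x_j}b_{w_{>j}}. \tag{11}$$

**Averaging over words.** By its construction, the question for $\iota=(t,j,x,i)$ has value

$$v_\iota=\sum_{w\in X^t:\,x_j=x}\pi(w)\,\hat P(w_{<j})\,y_{j,i}(w)\,b_{w_{>j}} .$$

Multiply (11) by $\pi(w)$ and sum over $w$ and $t$. Linearity of $T_x$ and (10) give

$$\sum_{t=1}^H\sum_{w\in X^t}\pi(w)\hat P(w_{<t})U(w)=\sum_{\iota=(t,j,x,i)}(T_xv_\iota)_i\le15D\delta. \tag{12}$$

The model reaches a pair $(u,a)$ with probability $\pi(u)\hat P(u)\pi(a\mid u)$. If the pair is flagged, then $\sum_\omega U(u(a,\omega))>\theta$. By a union bound and (12), the probability of a flagged trajectory is at most $15D\delta/\theta=\varepsilon/4$. ∎

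## C Proof of Lemma 3 (Error Yields a Probe)

**From values to raw probabilities.** Telescope $Y$ along a real trajectory. Since $Y(u)=\sum_a\pi(a\mid u)Y(u,a)$,

$$V^1(\pi,R^+)-V^0(\pi,R^+)=\sum_{t=1}^H\sum_{w\in X^t}\pi(w)P(w)\tau(w).$$

If $(w_{<t},a_t)$ is flagged, every completion has $R^+=1$, so $\tau(w)=0$. We may therefore restrict the inner sum to the set $W_t$ of words whose last pair is unflagged. These words satisfy $U(w)\le\theta$.

Fix an unflagged pair $(u,a)$, and let $w$ range over the words $u(a,\omega)$. Put $\bar P(w)=\max\{\tilde P(w),\eta\hat P(u)\}$. By (6), $\sum_\omega\bar P(w)\tau(w)=0$. Since $P\ge0$,

$$0\le\bar P(w)-\tilde P(w)\le\eta\hat P(u)+\big(P(w)-\tilde P(w)\big)\mathbf 1\{\tilde P(w)<0\}.$$

Together with $|\tau|\le1$, this gives

$$\sum_\omega P\tau=\sum_\omega(P-\tilde P)\tau+\sum_\omega(\tilde P-\bar P)\tau\le\sum_\omega(P-\tilde P)\sigma+|\Omega|\eta\hat P(u).$$

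At each length, $\sum_u\pi(u)\hat P(u)=1$. Summing over pairs therefore yields

$$V^1(\pi,R^+)-V^0(\pi,R^+)\le H|\Omega|\eta+\sum_{t=1}^H\sum_{w\in W_t}\pi(w)\sigma(w)\big(P(w)-\tilde P(w)\big). \tag{13}$$

**From raw probabilities to Bellman errors.** Let $c_0,\dots,c_t$ solve (4) for $w$. Since $\Psi c_t=1$,

$$b_w-\Psi c_0=\sum_{j=1}^tM_{w_{<j}}E_{x_j}(c_{j-1},c_j).$$

Apply $F_\emptyset$. Using (5) and the identity $E_xz=\sum_i(B_xz)_i\,\xi_{x,i}$, we get

$$P(w)-\tilde P(w)=\big[F_\emptyset(\Psi c_0)-g^\top c_0\big]+\sum_{j,i}\frac{\hat P(w_{<t})}{\hat P(w_{<j})}\,U(w)\,y_{j,i}(w)\,F_{w_{<j}}(\xi_{x_j,i}). \tag{14}$$

For $w\in W_t$, the bracket has absolute value at most

$$\delta|c_0|\le|B_{x_1}(c_0,c_1)|\le\hat P(w_{<t})U(w)\le\theta\hat P(w_{<t}).$$

We have $|\sigma|\le2$ and $\sum_{w\in X^t}\pi(w)\hat P(w_{<t})=|\Omega|$. So the brackets contribute at most $2\theta|\Omega|H$ to (13).

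**From Bellman errors to probes.** Given its real history $w_{<j}$, the probe for $\iota=(t,j,x,i)$ imagines the word $w$ with probability

$$\frac{\pi(w)\hat P(w_{<t})}{|\Omega|\,\pi(w_{<j})\hat P(w_{<j})}.$$

Its output is conditionally independent of the hidden state given that real history. By (1),

$$2\theta|\Omega|\,\ell_\iota(\xi_\iota)=\sum_{w\in W_t:\,x_j=x}\pi(w)\sigma(w)\frac{\hat P(w_{<t})}{\hat P(w_{<j})}\,U(w)\,y_{j,i}(w)\,F_{w_{<j}}(\xi_{x,i}).$$

These are exactly the remaining terms when (14) is substituted into (13). Therefore

$$V^1(\pi,R^+)-V^0(\pi,R^+)\le H|\Omega|\eta+2\theta|\Omega|(H+\kappa D)\le\frac\varepsilon8+\frac\varepsilon8,$$

where the last step uses $H\le\kappa D$. The lemma follows because $R\le R^+$. ∎

## D Proof of Lemma 4 (Counting Refinements)

Suppose one list reaches length $N$, and consider the first time this happens. Up to that time $m,k\le N$.

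**Questions.** Let $G$ be the true $\langle\cdot,\cdot\rangle_+$ Gram matrix of $v_1,\dots,v_m$. Consider $\det(I+G/\delta^2)$, which starts at $1$ or more. Adding a probe increases $G$ in the positive semidefinite order, so it cannot decrease this determinant. By the Schur complement formula, adding a question with value $v$ multiplies it by $1+\operatorname{nov}(v)>2$.

The matrix $G$ has rank at most $d$ and trace at most $m(k+1)(|X|+1)\le4N^2|X|$. Hence

$$2^{m-1}\le\det(I+G/\delta^2)\le\big(1+4N^2|X|/\delta^2\big)^d .$$

By (2), $m<N$.

**Probes.** Let $d'=\dim\mathcal V$. John's theorem (John, 1948) says that every $d'$-dimensional normed space has a Euclidean norm within a factor $\sqrt{d'}$ of its own norm. Choose one on $\mathcal V$ with $|v|\le\|v\|_\infty\le\sqrt{d'}\,|v|$. In orthonormal coordinates, each probe is then a vector of length at most $\sqrt{d'}$. Put

$$r^2=2N/\delta^2,\qquad \Phi_k=I+r^2\sum_{i\le k}\ell_i\ell_i^\top .$$

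When $\ell_k$ was stored, there was a function $\xi$ satisfying (7) with $|\ell_k(\xi)|>2$. The seminorm at that time included all earlier probes. So

$$\xi^\top\Phi_{k-1}\xi\le\|\xi\|_\infty^2+r^2\|\xi\|^2\le2r^2 .$$

By Cauchy–Schwarz, $r^2\ell_k^\top\Phi_{k-1}^{-1}\ell_k\ge\ell_k(\xi)^2/2>2$. Thus $\det\Phi_k>2\det\Phi_{k-1}$. The average eigenvalue of $\Phi_k$ is at most $1+r^2k$, so

$$2^k\le\det\Phi_k\le\big(1+2N^2/\delta^2\big)^d .$$

By (2), $k<N$. Neither list has length $N$, a contradiction. ∎

## E Proofs of Theorems 1 and 2

**Estimation and running time.** Every question or probe that we use is specified by one task, one index and the numerical parameters of one model, together with at most two extension steps. It does not call other stored experiments. It therefore runs in polynomial time. Probes use at most $H-1$ real steps, and questions with their extensions use at most $H+1$, so episodes of length $2H$ suffice.

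A call to Algorithm 1, including the rebuild, needs polynomially many quantities of the forms $\ell(v)$, $F_\emptyset(v)$ and $\int vv'\,d\nu$. Each is the mean of an observable variable in $[-1,1]$. Each is needed only to inverse-polynomial accuracy. In particular, $\xi_\iota$ is a combination of question values whose coefficients have absolute sum at most $\sqrt{2N}/\delta$.

Use fresh episodes for every estimate. By Hoeffding's inequality and a union bound, polynomially many episodes make all estimates in the initialization and the first $2N$ calls accurate, with probability at least $1-\beta$. This holds for adaptively chosen tasks, since each task is fixed before its samples are drawn. We work on this event. By Lemma 4, fewer than $2N$ of these calls return *changed*.

**What an unchanged call certifies.** Suppose Algorithm 1 returns *unchanged* on $(\pi,R)$. By (8) and Lemma 2, the model's flag probability under $\pi$ is at most $\varepsilon/4$. Hence

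$$V^0(\pi,R^+)\le V^0(\pi,R)+\varepsilon/4. \tag{15}$$

Every tested quantity satisfies $|\ell_\iota(\xi_\iota)|\le3\le\kappa$. Lemma 3 and (15) then give $V^1(\pi,R)\le V^0(\pi,R)+\varepsilon/2$. The same argument applies to $1-R$, so

$$|V^1(\pi,R)-V^0(\pi,R)|\le\varepsilon/2. \tag{16}$$

**Theorem 1.** Take $\nu=0$, so that only ordinary episodes are used. Call Algorithm 1 on each task received. By (16), a task with discrepancy above $\varepsilon$ forces the answer *changed*. This happens fewer than $2N$ times. Lemma 1 gives the claims about the memory. ∎

**Theorem 2.** Ask the planner for a policy $\hat\pi\in\Pi$ maximizing $V^0(\cdot,R^+)$, and call Algorithm 1 on $(\hat\pi,R)$. Repeat until the answer is *unchanged*, then output $\hat\pi$. This takes at most $2N$ rounds.

Let $\pi\in\Pi$ be $C$-covered, and consider the probes defined by $(\pi,R)$ and the final model. The learner need not have run them. By coverage and (7),

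$$|\ell_\iota(\xi_\iota)|\le\mathbb E_\pi|\xi_\iota(s_{j-1})|\le C\Big(\int\xi_\iota^2\,d\nu\Big)^{1/2}\le C\|\xi_\iota\|\le\kappa .$$

Applying Lemma 3, the planner's optimality, (15) and (16) in turn gives

$$V^1(\pi,R)\le V^0(\pi,R^+)+\tfrac\varepsilon4\le V^0(\hat\pi,R^+)+\tfrac\varepsilon4\le V^0(\hat\pi,R)+\tfrac\varepsilon2\le V^1(\hat\pi,R)+\varepsilon .$$

If the planner is only approximately optimal, its error is added once to this bound. ∎

## F Proof of Proposition 1 (Unpaired Episodes)

Fix a secret $\alpha\in\{0,1\}^H$. The states are pairs $(h,b)$ with $0\le h\le H$ and $b\in\{0,1\}$, and the start state is $(0,1)$. For $h<H$, action $a$ moves $(h,b)$ to $(h+1,b')$. Here $b'=b$ if $a=\alpha_{h+1}$, and otherwise $b'$ is a fresh uniform bit. On entering layer $H$ the agent observes $b'$, which is also its return. Every other observation is blank, and layer $H$ is absorbing.

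Playing $\alpha$ has value $1$. More generally, a policy that plays $\alpha$ with probability $p$ has value $(1+p)/2$. Let $\nu$ be uniform on the $2H$ states with $h<H$. Then every policy is $\sqrt{2H}$-covered.

Compare this environment with a null environment in which every action redraws the bit. In an episode from $\nu$, the bit stays uniform whatever the agent does, so the observations have the same law in both environments. In an episode from $p_0$, the laws agree unless the first $H$ actions spell $\alpha$.

Draw $\alpha$ uniformly. Couple the learner's run with a run in the null environment that is independent of $\alpha$, so that the two agree until $\alpha$ is played from $p_0$. They differ with probability at most $n2^{-H}$. The output policy of the null run has $\mathbb E[p]=2^{-H}$, so it has $p\ge1/2$ with probability at most $2\cdot2^{-H}$. The success probability averaged over $\alpha$ is therefore at most $(n+2)2^{-H}$, and the same bound holds for some fixed $\alpha$.

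Finally, $p_0$ is a point mass. A twin reset from $p_0$ is thus the same as two ordinary episodes, and the bound is unchanged. ∎
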